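# The Exact Expressivity of Finite-Precision Transformers with Unlimited Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines what a Transformer decoder can compute when its number format is limited but its chain of thought is not.

We consider constant-depth softmax decoders without positional encoding, with width $d$, $m$ significand bits, and nonzero magnitudes between $2^{-E}$ and $2^{E}$. Suppose that $m$ is at least logarithmic in $d$, $E$ and the input length $n$, and that attention is summed exactly or pairwise. We prove that these decoders recognize exactly the languages decidable simultaneously in time $2^{O(E)}$ and space $2^{O(dm)}$. The upper bound rests on a limit on the length of every halting run that does not depend on the width or the weights. The lower bound rests on a rewritable memory inside an append-only context.

With $O(\log n)$-bit numbers, fixed-point decoders therefore recognize exactly $\mathsf P$ at any polynomial width, however long they decode. Floating-point decoders recognize exactly $\mathsf{PSPACE}$ at constant width and exactly $\mathsf{EXP}$ at polynomial width. This separates the two kinds of format unconditionally.

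## 1. Introduction

Decoding steps make Transformers more expressive. Polynomially many steps give $\mathsf P$ (Merrill & Sabharwal, 2024), and unboundedly many give Turing completeness (Pérez et al., 2021). In those results, the precision is unbounded or grows with the number of steps. An implemented model keeps the same arithmetic however long it runs.

*The Expressivity of Fixed-Precision Transformers without Positional Encoding* (Anonymous) separates the two resources. Its precision depends only on the input length, and its decoding budget is arbitrary. It observes that the softmax denominator eventually overflows, and argues that constant-precision decoders recognize only finite and co-finite languages. This raises a general question: **how much computation does a given number format support when decoding is free?**

We answer this question from logarithmic precision upward. Table 1 shows the logarithmic case.

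*Table 1. Languages recognized by uniform constant-depth decoders with $O(\log n)$-bit numbers, no positional encoding and unlimited decoding. Every entry is an equality (Corollary 6.5).*

| Format | Summation in attention | Constant width | Polynomial width |
| --- | --- | --- | --- |
| Fixed point | exact, pairwise or sequential | $\mathsf P$ | $\mathsf P$ |
| Floating point | exact or pairwise | $\mathsf{PSPACE}$ | $\mathsf{EXP}$ |
| Floating point | sequential | $\mathsf{PSPACE}$ | $\mathsf{EXPSPACE}$ |

Our results are as follows.

- **The range limits the length of a run.** With exact or pairwise summation, a decoder of fixed depth and vocabulary either halts within $2n+2^{O(E)}$ tokens or never halts. This holds for every width and all weights (§ 5).
- **The range gives time, and the bits per activation vector give space.** The recognized class is exactly $\mathsf{TISP}(2^{O(E)},2^{O(dm)})$. Sequential summation removes the time bound (§ 6).
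- **Memory can be reused without deleting context.** A constant-size decoder simulates a space-$s$ Turing machine at one token per step with $O(\log s)$-bit numbers, even when the computation is exponentially long (§ 6.3).

## 2. Related Work

### 2.1. Transformers with Decoding Steps

**Append-only contexts** To simulate $t$ steps of a Turing machine, Merrill & Sabharwal (2024) use hard attention and $O(\log t)$ precision. Li et al. (2024) use constant precision, width $O(\log t)$ and problem-specific positional encodings. Brösamle & Eckstein (2026) use softmax attention with $O(\log\log t)$ exponent bits, together with positional encodings and depth and width $O(\log t)$.

All three spend at least logarithmically many bits in $t$ on each activation vector. We spend $O(\log s+\log\log t)$ bits at constant depth, which is exponentially fewer for the longest computations. Unlike the weights of Merrill & Sabharwal, ours depend on the format.

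**Managed contexts** Simulations whose cost depends on space rather than time are known when tokens leave the context. This is done by reduction rules (Yang et al., 2025), summaries (Brösamle & Eckstein, 2026), or a sliding window (Li & Wang, 2025). Our decoder attends to its entire history.

### 2.2. Finite-Precision Arithmetic

**Upper bounds** Li & Cotterell (2025) characterize a model of constant-precision soft attention by a fragment of temporal logic. Qiao et al. (2026) show that a single finite-precision Transformer is not Turing complete. Nowak et al. (2026) describe a head by a table of accumulators indexed by queries. They also observe that, under sequential summation, a numerator can keep changing after its denominator has stopped.

We use both ideas of Nowak et al. in § 6. Their table is exponentially large in the width, so our width-independent time bound needs a different argument.

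**Techniques** Recovering a tape position by summing moves goes back to Pérez et al. (2021). Quadratic scores for address matching are standard, and Li et al. (2024) use underflow to make softmax selective. Kraus et al. (2026) recover tape symbols by counting logged value changes, using a growing vocabulary. We combine these ideas with an attention sink that makes every relevant attention weight exactly the least positive number of the format.

## 3. Preliminaries

Logarithms are to base 2. The class $\mathsf{TISP}(t,s)$ consists of the languages decided by a deterministic multitape Turing machine in time $t$ and space $s$ simultaneously. We write $[P]\in\{0,1\}$ for the truth value of $P$.

### 3.1. Number Formats

**Definition 3.1** (Format). For integers $E\ge3$ and $2\le m\le 2E$, let

$$
\mathbb G=\{k2^j : k,j\in\mathbb Z,\ |k|<2^m,\ j\ge -E\},\qquad \mathbb F(m,E)=\mathbb G\cap[-2^E,2^E].
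$$

The map $\mathrm{fl}$ rounds to the nearest element of $\mathbb G$, with ties to even, and returns $\pm\infty$ if that element lies outside $\mathbb F=\mathbb F(m,E)$. We put $\mathbb D=\mathbb F\cup\{\pm\infty,\mathrm{nan}\}$. Operations on special values follow IEEE 754.

The least positive number is $\eta=2^{-E}$. The case $m=2E$ is **fixed point**: it contains every multiple of $\eta$ in $[-2^E,2^E]$. In general, a number has $m$ significand bits and $\log E+O(1)$ exponent bits. A format therefore has $O(\log n)$ bits exactly when $m=O(\log n)$ and $E=n^{O(1)}$.

We use three elementary facts.

- **(R1)** Rounding is monotone and fixes $\mathbb F$. Every element of $\mathbb F$ is a multiple of $\eta$.
- **(R2)** If $k$ is an integer with $|k|<2^{\min(m,E)}$, then $k,k\eta\in\mathbb F$.
- **(R3)** If $a\in\mathbb F$, $a,b\ge0$ and $a+2b\le2^E$, then $a\le \mathrm{fl}(a+b)\le a+2b$. Indeed, $a$ is a rounding candidate at distance $b$.

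The exponential $\mathrm{ex}(x)$ is the rounding of an approximation to $e^x$ with relative error at most $1/32$. We require that $\mathrm{ex}(0)=1$, that $\mathrm{ex}(-\infty)=0$, and that $\mathrm{ex}$ is computable in time $\mathrm{poly}(m,E)$.

### 3.2. Summation

**Definition 3.2** (Summation rules). We consider three ways to evaluate a sum $\mathrm{Sum}_j\,x_j$.

- **Exact:** add the terms exactly and round once, as in Merrill & Sabharwal (2023).
- **Pairwise:** pad the list with zeros to the least power-of-two length, and add along the complete binary tree, rounding at each node.
- **Sequential:** add from left to right, rounding after each addition.

A *bracketing* is any binary tree of rounded additions whose leaves are the terms in their given order. Since adding zero changes nothing, the last two rules are bracketings. Under all three rules, appending a zero term leaves the sum unchanged.

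## 4. Transformer Decoder

Our upper bounds allow arbitrary position-wise computation. The matching lower bound in § 6 uses only affine maps and ReLU.

### 4.1. Attention and Layers

The finite vocabulary $V$ contains the alphabet $\Sigma$ and four further tokens $\langle\mathrm{bos}\rangle,\langle\mathrm{sep}\rangle,\langle\mathrm{acc}\rangle,\langle\mathrm{rej}\rangle$.

**Definition 4.1** (Head). A head has a score function $s:\mathbb D^d\times\mathbb D^d\to\mathbb D$ and a value function $v:\mathbb D^d\to\mathbb D^d$. Given a query $y$ and a list $y_0,\dots,y_i$, put

$$
s_j=s(y,y_j),\qquad v_j=v(y_j),\qquad e_j=\mathrm{ex}(\mathrm{fl}(s_j-\mu)),\qquad Z=\mathrm{Sum}_j\,e_j .
$$

Here $\mu$ is either $0$ or $\max_j s_j$, and $e_j=0$ when $s_j=-\infty$. The output is, coordinatewise, either

$$
\mathrm{Sum}_j\ \mathrm{fl}\big(\mathrm{fl}(e_j/Z)\,v_j\big)
\qquad\text{or}\qquad
\mathrm{fl}\Big(\big(\mathrm{Sum}_j\,\mathrm{fl}(e_jv_j)\big)/Z\Big). \tag{1}
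$$

There are two exceptions. The output is $\mathrm{nan}$ if some score is $+\infty$ or $\mathrm{nan}$, if some value is not finite, or if $Z=0$. Otherwise, if $Z=\infty$, the output is $0$, as in Anonymous.

All our results hold for both choices of $\mu$ and both expressions in (1).

**Definition 4.2** (Decoder). A decoder of depth $L$ and width $d$ processes tokens $\tau_0,\tau_1,\dots$ by

$$
y_i^1=\mathrm{emb}(\tau_i),\qquad y_i^{\ell+1}=f_\ell\big(y_i^\ell,A_i^\ell(y_i^\ell)\big)\in\mathbb D^d\qquad(1\le\ell\le L).
$$

Here $A_i^\ell(y)$ is the tuple of outputs of the heads of layer $\ell$ on the query $y$ and the list $y_0^\ell,\dots,y_i^\ell$. The prediction at position $i$ is $\mathrm{out}(y_i^{L+1})\in V$. The maps $\mathrm{emb}$, $f_\ell$ and $\mathrm{out}$ are arbitrary.

A decoder is **plain** if it has the usual form, without normalization layers:

- Scores are dot products of affine queries and keys, and values are affine.
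- Each layer adds a linear projection of its head outputs to the residual stream. It then adds the output of a ReLU network of constant depth and width $O(d)$.
- The prediction is the argmax of a linear map.

All weights of a plain decoder lie in $\mathbb F$, and all its operations are rounded.

### 4.2. Generation and Recognition

**Definition 4.3.** On input $w\in\Sigma^n$, set $\tau_0\cdots\tau_{n+1}=\langle\mathrm{bos}\rangle\,w\,\langle\mathrm{sep}\rangle$. For $i\ge n+1$, let $\tau_{i+1}$ be the prediction at position $i$. The decoder *halts at position $T$* if $\tau_T$ is the first occurrence of $\langle\mathrm{acc}\rangle$ or $\langle\mathrm{rej}\rangle$. It *accepts* if that token is $\langle\mathrm{acc}\rangle$.

There is no decoding budget, and a decoder need not halt on inputs that it does not accept.

### 4.3. Resource Constraints

A triple $(d,m,E)$ of positive integer functions of $n$ is **admissible** if

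$$
n\,d\,E\le 2^{O(m)},\qquad m=O(E),
$$

and the three functions are computable from $1^n$ in time $2^{O(m)}$.

**Definition 4.4.** The class $\mathsf{Dec}(d,m,E)$ consists of the languages recognized by a family of decoders, one for each input length, such that:

- the vocabulary, depth and number of heads are constant;
- the width is $O(d)$ and the format is $\mathbb F(O(m),O(E))$;
- the width, the format and the maps $\mathrm{emb},s,v,f_\ell,\mathrm{out}$ are computable from $1^n$ and their arguments in time $2^{O(m)}$.

At logarithmic precision, the last condition is polynomial-time uniformity.

## 5. Main Result 1: The Range Limits the Length of a Run

**Theorem 5.1** (Decoding horizon).

1. **(upper bound)** *Consider a decoder of depth $L$ over $\mathbb F(m,E)$. Suppose that summation is exact or pairwise, or that it is sequential and the format is fixed point. If the decoder halts at position $T$ on an input of length $n$, then*
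$$
T\le 2n+2+2\,(3|V|)^{2L+2}(3L)^{4EL}.
$$
2. **(lower bound)** *For all $E\ge6$ and $L\ge1$, some decoder of depth $L$ over $\mathbb F(2E,E)$, with $|V|=|\Sigma|+L+4$, halts after generating exactly $2^{(\lfloor E/3\rfloor-1)L}$ tokens under each of the three rules.*

The upper bound does not involve the width, the number of heads, the significand or the position-wise maps. For $|V|=O(L)$, the exponents in the two parts agree up to a factor $O(\log(L+1))$.

### 5.1. Proof of the Upper Bound

Fix a run that halts at position $T$. Put

$$
X=(2T)^{1/(2L)}(3L)^{2E},\qquad H=\lfloor X\rfloor+1 .
$$

**Lemma 5.2** (Overflow). *Under the hypotheses of Theorem 5.1(1), a sum of at most $T$ nonnegative elements of $\mathbb D$ evaluates to $\infty$ if at least $H$ of them are positive.*

*Proof.* The true sum is at least $H\eta>9^E\eta\ge2^{E+1}$. This settles exact summation. It also settles sequential summation in fixed point, where additions are exact until the first overflow.

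For pairwise summation and $-1\le k\le 2E$, let $g(D,k)$ be the largest number of positive leaves in a tree of height $D$ whose computed sum is less than $2^{k+1}\eta$. By (R1), each node is at least as large as its children. Hence $g(D,-1)=0$, and clearly $g(0,k)\le1$.

If $k\ge0$ and both children are at least $2^k\eta$, their parent is at least $2^{k+1}\eta$. Therefore

$$
g(D,k)\le g(D-1,k)+g(D-1,k-1).
$$

Induction gives $g(D,k)\le(1+x)^Dx^{-k}$ for every $0<x\le1$.

A finite sum is less than $2^{2E+1}\eta$, and $2^D\le2T$. Take $k=2E$ and $x=1/(3L)$, so that $1+x\le e^x\le2^{1/(2L)}$. It follows that a finite sum has at most $X$ positive terms. $\square$

Call a position $i<T$ **stale in layer $\ell$** if the vector $y_i^\ell$ occurs at least $H$ times among $y_0^\ell,\dots,y_{i-1}^\ell$. Otherwise call it **fresh in layer $\ell$**. A position is *stale* if it is stale in every layer.

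**Lemma 5.3.** *If $i$ is stale in layer $\ell$, then $A_i^\ell=A_{i-1}^\ell$ as functions of the query.*

*Proof.* Fix a head and a query. The score and value at $i$ have occurred before. Appending them therefore changes neither $\mu$ nor the presence of an invalid score or value. If one is present, both outputs are $\mathrm{nan}$. Assume that none is.

If $e_i=0$, then $Z$ is unchanged, and the sums in (1) only receive a zero term. If $e_i>0$, then at least $H$ earlier terms are positive. By Lemma 5.2, $Z=\infty$ both before and after position $i$, so both outputs are $0$. $\square$

**Lemma 5.4.** *At most $(1+|V|H)^L$ positions are not stale.*

*Proof.* For $\ell\ge1$, let $c_\ell$ count the positions that are fresh in at least one of the layers $1,\dots,\ell$. Position $0$ is among them. Put $c_0=1$.

By Lemma 5.3, the tuple of functions $(A_i^1,\dots,A_i^\ell)$ takes at most $c_\ell$ values as $i$ ranges over the run. This tuple and the token $\tau_i$ determine $y_i^{\ell+1}$. So layer $\ell+1$ receives at most $|V|c_\ell$ distinct vectors, whatever its width.

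Each of these vectors is fresh at most $H$ times. Hence $c_{\ell+1}\le c_\ell+|V|Hc_\ell$, and the claim follows. $\square$

**Lemma 5.5.** *The interval $[n+1,T-1]$ does not contain $|V|+1$ consecutive stale positions.*

*Proof.* Suppose that it contains such a block, starting at $a$. Some token repeats in the block, so some $j$ has the following property:

> $(*)$ The positions $a,\dots,j-1$ are stale, and $\tau_j=\tau_l$ for some $a\le l<j$.

We show that if $j<T$ satisfies $(*)$, then so does $j+1$.

We have $y_j^1=y_l^1$. Suppose that $y_j^\ell=y_l^\ell$. This vector occurs at least $H$ times before $l$, so $j$ is stale in layer $\ell$. Lemma 5.3, applied at $l+1,\dots,j$, gives $A_j^\ell=A_l^\ell$. Hence $y_j^{\ell+1}=y_l^{\ell+1}$. By induction on $\ell$, position $j$ is stale and $\tau_{j+1}=\tau_{l+1}$.

Thus $(*)$ holds at $T$. The halting token then occurs before $T$, a contradiction. $\square$

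*Proof of Theorem 5.1(1).* Let $c\ge1$ be the number of positions that are not stale. Lemma 5.5 gives

$$
T-n-1\le c+|V|(c+1)\le3|V|c.
$$

Lemma 5.4 gives $c\le(3|V|X)^L$. Hence

$$
T\le n+1+C\sqrt T,\qquad C=\sqrt2\,(3|V|)^{L+1}(3L)^{2EL}.
$$

Since $C\sqrt T\le(T+C^2)/2$, we obtain $T\le2n+2+C^2$. $\square$

**Remark on periodic positional encoding.** The bound extends to an absolute positional encoding of period $P$, with $|V|$ replaced by $P|V|$. It suffices to regard each pair $(\tau_i,\ i\bmod P)$ as a token.

### 5.2. Proof of the Lower Bound

We first show that a rounded softmax head can add integers without error. This is also the main tool of § 6.

Since $1.45/0.53>e$, there is an integer $\sigma$ with $0.53\eta<e^{-\sigma}<1.45\eta$. Using $E\ge3$ and the accuracy of $\mathrm{ex}$, we get $1\le\sigma\le E$ and

$$
\mathrm{ex}(-\sigma)=\eta,\qquad \mathrm{ex}(-k\sigma)=0\quad(k\ge2). \tag{2}
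$$

Indeed, before rounding, the first quantity lies in $(0.51\eta,1.496\eta)$ and the second is less than $2.2\eta^2<\eta/2$.

**Lemma 5.6** (Summing with a sink). *Let $M,t$ be positive integers with*

$$
M<2^m,\qquad 4Mt^2<2^E. \tag{3}
$$

*Suppose that a head receives finite scores and finite integer values such that:*

1. *$s_0=0$, $v_0=0$, and $s_j\in\{-\sigma,-2\sigma,\dots\}$ for $j\ge1$;*
2. *the set $J=\{j:s_j=-\sigma\}$ has at most $t$ elements;*
3. *$\big\|\sum_{j\in J\cap I}v_j\big\|_\infty\le M$ for every interval $I$.*

*Then its output is exactly $\eta\sum_{j\in J}v_j$, under exact summation and under every bracketing. Under sequential summation, the conditions involving $t$ may be replaced by $E>m$.*

*Proof.* Both choices of $\mu$ give $\mu=0$. By (2), we have $e_0=1$, $e_j=\eta$ for $j\in J$, and $e_j=0$ otherwise.

**Denominator.** Consider a subtree of a bracketing that contains $c$ elements of $J$. We claim that its value is at most $c^2\eta$ if it omits position $0$, and lies in $[1,1+2c^2\eta]$ if it contains position $0$.

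This is clear for leaves. Let the two children contain $c_1$ and $c_2$ elements of $J$. If position $0$ is absent, the smaller child is at most $c_1c_2\eta$, so (R3) bounds the parent by $(c_1^2+c_2^2+c_1c_2)\eta\le c^2\eta$. If position $0$ is in the first child, (R3) places the parent between $1$ and $1+2c_1^2\eta+2c_2^2\eta$. This proves the claim.

Under exact summation, (R3) gives $1\le Z\le1+2t\eta$. In either case,

$$
1\le Z\le1+2t^2\eta<1+\frac1{2M}. \tag{4}
$$

If summation is sequential and $E>m$, then $\mathrm{fl}(1+\eta)=1$. In that case $Z=1$ for any size of $J$.

**Numerator.** Since $1\le Z<3/2$, we have $\mathrm{fl}(\eta/Z)=\eta$. Both expressions in (1) therefore sum the terms $[j\in J]\,\eta v_j$.

Every subtree covers an interval. By condition 3 and (R2), its true sum is representable. So no addition makes a rounding error, and each coordinate of the sum is the desired number $k\eta$, with $|k|\le M$.

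The second expression in (1) then divides by $Z$. This moves $k\eta$ by at most $M\eta(Z-1)<\eta/2$. By (R1), the quotient rounds back to $k\eta$. $\square$

*Proof of Theorem 5.1(2).* Let $B=2^{\lfloor E/3\rfloor-1}$, so that (3) holds with $M=t=B$. The decoder counts from zero through the base-$B$ numbers $x_1\cdots x_L$. It has tokens $\kappa_1,\dots,\kappa_L$, where $\kappa_r$ increments $x_r$ and resets $x_{r+1},\dots,x_L$ to zero. Associate with each position the digits obtained after executing its token.

The prefix $x_1\cdots x_{r-1}$ never returns to an earlier value. So the current digit $x_r$ is the number of positions so far that carry $\kappa_r$ and have the current prefix.

Suppose that the first $r-1$ layers have computed this prefix at every position. Layer $r$ gives score $-\sigma$ to the positions just described, score $0$ to position $0$, and score $-2\sigma$ to the rest. Its values are $[j\ge1]$. By Lemma 5.6 it outputs $\eta x_r$, from which $f_r$ recovers $x_r$.

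The decoder predicts $\kappa_r$ for the largest $r$ with $x_r<B-1$, and predicts $\langle\mathrm{acc}\rangle$ if there is none. It generates $B^L$ tokens. $\square$

## 6. Main Result 2: The Languages Recognized with Unlimited Decoding

**Theorem 6.1.** *Let $(d,m,E)$ be admissible. Under exact or pairwise summation,*

$$
\mathsf{Dec}(d,m,E)=\mathsf{TISP}\big(2^{O(E)},\,2^{O(dm)}\big).
$$

*Under sequential summation,*

$$
\mathsf{Dec}(d,m,E)=\mathsf{SPACE}\big(2^{O(dm)}\big).
$$

*In each case, every language in the class is recognized by plain four-layer, single-head decoders that halt on all inputs.*

The two inclusions are proved in § 6.1 and § 6.2.

### 6.1. Proof of the Upper Bound

We describe two ways to simulate the first $T$ positions of a run.

**Storing the context.** Keep all vectors $y_i^\ell$ and evaluate Definition 4.2 directly. By admissibility and uniformity, this takes time and space $\mathrm{poly}(T,2^m)$.

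**Storing a table.** For each head and each possible query $y\in\mathbb D^{O(d)}$, keep:

- the current $\mu$, and a flag for invalid scores or values;
- for each candidate $\mu\in\mathbb D$, the running sum of the $e_j$;
- for each candidate pair $(\mu,Z)\in\mathbb D^2$, the running sums in (1).

To process position $i$ in layer $\ell$, append the contribution of $y_i^\ell$ to every entry. Then, for the query $y_i^\ell$, look up the true $\mu$, the resulting $Z$, and the corresponding output. Entries for false candidates are not read.

Since $\log E=O(m)$, there are $2^{O(dm)}$ running sums. A sequential sum is stored as one element of $\mathbb D$. A pairwise sum is stored as the values of its $O(\log T)$ maximal completed subtrees. An exact sum is stored in $O(E+\log T)$ bits, with flags for special values. Each position thus takes time and space $2^{O(dm)}\,\mathrm{polylog}\,T$.

**Exact and pairwise summation.** By Theorem 5.1, we may reject any run that has not halted after $T=2n+2^{O(E)}=2^{O(E)}$ positions. At input lengths where $dm\le E$, use the table. At the other lengths, store the context. Either way, the time is $2^{O(E)}$ and the space is $2^{O(dm)}$.

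**Sequential summation.** The table occupies $2^{O(dm)}$ bits, independently of $T$. After the prompt, the table and the current token determine the rest of the run. A run that halts cannot repeat this state, so a counter of $2^{O(dm)}$ bits detects every run that does not halt. $\square$

### 6.2. Proof of the Lower Bound

We use an intermediate machine whose memory address is a vector of digits.

**Definition 6.2** (Addressed machine). A program has finitely many states and a finite alphabet $\Gamma\supseteq\Sigma\cup\{\sqcup\}$. Given $K\ge1$ and $B\ge2$, it operates on:

- a pointer $\pi\in\{0,\dots,K-1\}$;
- an address $h\in\{0,\dots,B-1\}^K$, with digits $h[0],\dots,h[K-1]$;
- a memory that holds one symbol of $\Gamma$ at each address.

In one step, the program reads its state, the symbol at $h$, and the three bits

$$
[\pi=0],\qquad [h[\pi]=0],\qquad [h[\pi]=B-1]. \tag{5}
$$

It may then accept or reject. Otherwise it writes a symbol at $h$, adds $\delta\in\{-1,0,1\}$ to $h[\pi]$, adds $\gamma\in\{-1,0,1\}$ to $\pi$, and changes state, in this order. It must keep $\pi$ and $h$ in range.

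An input of length $n<B$ is stored at the addresses $(j,0,\dots,0)$ for $0\le j<n$. All other cells hold $\sqcup$. Initially $\pi=0$ and $h=(n,0,\dots,0)$.

**Lemma 6.3** (Simulation). *For every program there are a vocabulary $V$ and a constant $c$ with the following property. Put $M=5EKB^2+c$, and suppose that (3) holds. Then some plain four-layer, single-head decoder of width $O(K)$ over $\mathbb F(m,E)$ simulates the program at one token per step, on every input of length $n<B$ for which the program halts within $t-n-1$ steps.*

*The same weights work under exact summation and every bracketing. Under sequential summation, if $M<2^m$ and $E>m$, no bound on the number of steps is needed.*

*Proof.* **Tokens and embedding.** A nonhalting step is recorded by the token $(q,a,b,\delta,\gamma)$, where $q$ is the new state, $a$ is the symbol read, and $b$ is the symbol written. Put $\Delta=\mathbf 1_b-\mathbf 1_a\in\mathbb Z^\Gamma$, where $\mathbf 1_a$ is a one-hot vector. A halting step is recorded by $\langle\mathrm{acc}\rangle$ or $\langle\mathrm{rej}\rangle$.

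An input letter $b$ is treated as a step with $a=\sqcup$, $\delta=1$ and $\gamma=0$. The tokens $\langle\mathrm{bos}\rangle$ and $\langle\mathrm{sep}\rangle$ have $\delta=\gamma=0$ and $\Delta=0$, and $\langle\mathrm{sep}\rangle$ carries the initial state. Executing the prompt from blank memory, with $\pi=0$ and $h=0$, thus produces the initial configuration.

The embedding is one-hot, padded with zeros. So $\delta_j,\gamma_j,\Delta_j$ and $\beta_j=[j\ge1]$ are linear functions of the embedding at position $j$. Each quantity computed below is written into its own, initially zero, coordinates.

Let $\pi_j$ and $h_j$ be the pointer and address after token $j$. Assume that the tokens through position $i<t$ are correct. We compute the next token.

**Feed-forward operations.** For an integer $x$ and a bit $b$,

$$
[x=0]=\mathrm{ReLU}\big(1-\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)\big),
$$

$$
bx=\mathrm{ReLU}\big(x-2B(1-b)\big)-\mathrm{ReLU}\big(-x-2B(1-b)\big)\qquad(|x|\le2B).
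$$

Multiplication by $u\in\{-1,0,1\}$ reduces to multiplication by the bits $\mathrm{ReLU}(u)$ and $\mathrm{ReLU}(-u)$. A Boolean function of constantly many bits has a constant-size ReLU network with integer weights.

**Attention.** Each layer applies Lemma 5.6, and its output projection multiplies by $2^E$. This gives the integer vector $\sum_{j\in J}v_j$ exactly. In the first three layers, the query is $-\sigma$ and the key is $\beta_j$, so $J=\{1,\dots,i\}$. All values defined below vanish at position $0$.

**First layer.** The values are $\gamma_j$, whose sum is $\pi_i$. A sum over an interval is a difference of two pointers, so its magnitude is less than $K$.

The feed-forward network computes the address change $u_i=h_i-h_{i-1}$, with coordinates

$$
u_i[r]=\delta_i\,[\pi_i-\gamma_i=r].
$$

**Second layer.** The values are $u_j$, whose sum is $h_i$. A sum over an interval is a difference of two addresses, so its coordinates have magnitude less than $B$.

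The feed-forward network computes

$$
z_i=\sum_r u_i[r]\,\big(2h_i[r]-u_i[r]\big)=\|h_i\|^2-\|h_{i-1}\|^2 .
$$

**Third layer.** The values are $z_j$, whose sum is $\|h_i\|^2$. A sum over an interval has magnitude at most $KB^2$.

Each position $j$ now has linear access to the address $g_j=h_j-u_j$ at which its token wrote, and to $\|g_j\|^2=\|h_j\|^2-z_j$.

**Fourth layer.** The query and key are

$$
-\sigma\big(1+\|h_i\|^2,\ -2h_i,\ 1\big)\qquad\text{and}\qquad\big(\beta_j,\ g_j,\ \|g_j\|^2\big).
$$

The score is $0$ at position $0$, and is $-\sigma(1+\|h_i-g_j\|^2)$ elsewhere. Hence $J=\{1\le j\le i: g_j=h_i\}$.

The values are $\Delta_j$. Let $\xi_j$ be the content of cell $h_i$ after token $j$. Every token so far records the true old symbol, so

$$
[j\in J]\,\Delta_j=\mathbf 1_{\xi_j}-\mathbf 1_{\xi_{j-1}} .
$$

A sum over an interval is therefore a difference of two one-hot vectors, however often the cell has been rewritten. The total is $\mathbf 1_{\xi_i}-\mathbf 1_\sqcup$, which identifies the symbol at the current address.

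The last feed-forward network computes $h_i[\pi_i]=\sum_r[\pi_i=r]\,h_i[r]$ and the bits (5). The next token is a function of these bits, the current token and $\xi_i$. The network writes its one-hot encoding, which serves as the logit vector.

**Exactness.** Apart from the output projections, the weights are integers of magnitude at most $M$. We check that, in every other affine map and in every dot product, the absolute values of the terms sum to at most $M$.

For the fourth-layer score, this sum is at most $\sigma(1+4KB^2)\le5EKB^2$. The same bound covers the queries and keys. Pointer comparisons contribute at most $2K+1$, and gated products and digit tests at most $6B$. The two sums over $r$ have at most one nonzero summand. The finite control contributes at most a constant, which we take as $c$.

By (R2), all these operations are exact in any order. Induction on $i$ completes the proof. $\square$

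**Lemma 6.4.** *For every Turing machine with a single one-way infinite tape, there is a program that simulates it with $O(KB)$ steps per move, after $O(n+1)$ initial steps. This holds whenever $n<B$ and the machine uses at most $B^K$ cells.*

*Proof.* Identify the address $h$ with the cell $\sum_r h[r]B^r$. First decrement $h[0]$ until it is zero.

To move right, start with $\pi=0$. While $h[\pi]=B-1$, decrement this digit to zero and advance the pointer. Then increment $h[\pi]$ and return the pointer to zero. A left move is symmetric. During these operations the program writes back each symbol that it reads. Only the tests (5) are needed, so the program does not depend on $K$ or $B$. $\square$

*Proof of the lower bound in Theorem 6.1.* Take a language in $\mathsf{TISP}(2^{O(E)},2^{O(dm)})$. The standard single-tape simulation preserves both bounds, since $n\le2^{O(m)}$ and $m=O(E)$.

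Set $K=d$ and $B=2^{c_1m}$, with $c_1$ large enough that $B>n$ and $B^K$ exceeds the space used. By Lemma 6.4, the prompt and the program's run together have length at most some $t=2^{O(E)}$.

Now choose

$$
E'=c_2E,\qquad M=5E'KB^2+c,\qquad m'=\lfloor\log M\rfloor+1 .
$$

Admissibility gives $\log M\le\log c_2+O(m)$, where the implied constant does not depend on $c_2$. For a large constant $c_2$, we therefore have $m'=O(m)$, $m'<E'$ and $4Mt^2<2^{E'}$.

Lemma 6.3 gives the required decoder over $\mathbb F(m',E')$. Its weights and maps are computable in time $2^{O(m)}$, so the family is uniform.

For a language in $\mathsf{SPACE}(2^{O(dm)})$ and sequential summation, make the same choices without reference to $t$. The condition $m'<E'$ is then sufficient. $\square$

### 6.3. Consequences

**Corollary 6.5.** *The equalities in Table 1 hold. In particular, at logarithmic precision and polynomial width, floating-point decoders are strictly more expressive than fixed-point decoders. At constant width, they are equally expressive if and only if $\mathsf P=\mathsf{PSPACE}$.*

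*Proof.* For the floating-point rows, apply Theorem 6.1 with $m=\Theta(\log n)$. Take the union over polynomials $E$, and over constant or polynomial $d$.

In fixed point, $E=O(\log n)$. Theorem 5.1 bounds every halting run by a polynomial under all three rules, and storing the context gives a polynomial-time algorithm. Conversely, for a language in $\mathsf P$, use the construction of § 6.2 with $d=1$ and $E=\Theta(\log n)$, and enlarge $m'$ to $2E'$. Condition (3) still holds.

Finally, $\mathsf P\ne\mathsf{EXP}$ by the time hierarchy theorem. $\square$

**Corollary 6.6** (Hierarchy in exponent bits). *Take logarithmic precision, polynomial width, and exact or pairwise summation. Let $E$ be computable in polynomial time, with $\log n\le E\le n^{O(1)}$. Then decoders whose range parameter is $O(E)$ recognize exactly $\mathsf{TIME}(2^{O(E)})$. If $E'$ is another such function and $\log E'-\log E\to\infty$, the class for $E'$ is strictly larger.*

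*Proof.* For $d\ge E$, the space bound in Theorem 6.1 follows from the time bound. Strictness follows from the time hierarchy theorem, since $E'/E\to\infty$. $\square$

Thus any diverging number of additional exponent bits yields new languages, however slowly it grows.

**Corollary 6.7** (Simulation at constant size). *Fix a multitape Turing machine and bounds $t\ge s\ge2$. Some plain four-layer decoder of constant size, with*

$$
m=2\log s+\log\log t+O(1),\qquad E=O(\log t),
$$

*simulates every computation of the machine that halts within $t$ steps and uses at most $s$ cells per tape, including the input. After $O(n+1)$ initial tokens, it generates one token per step. This holds under exact summation and every bracketing.*

*Proof.* Use the construction of Lemma 6.3 with $K=1$ and $B=s+1$. Give each tape its own coordinates and its own attention head in each layer, and let a token record the actions on all tapes. The initial tokens rewind the input head. The run has $O(t)$ positions and $M=O(Es^2)$, so the stated parameters satisfy (3). $\square$

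A halting computation in space $s$ takes $2^{O(s)}$ steps. Hence $O(\log s)$ bits per number always suffice.

## 7. Discussions

### 7.1. Which Resource Matters?

Width and range play different roles. More width gives a head more queries with which to address its context, and therefore more memory. It cannot extend a run beyond the bound of Theorem 5.1. Without positional encoding, the first layer receives only $|V|$ distinct vectors, and Lemma 5.4 limits how quickly later layers can create new ones.

The range bounds how many contributions the denominator can receive before it overflows. Sequential floating-point summation escapes this bound because it discards small contributions. At polynomial width, the less accurate rule is therefore at least as expressive as the more accurate ones. It is strictly more expressive when $E=\Theta(\log n)$, where the classes are $\mathsf{EXPSPACE}$ and $\mathsf P$.

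### 7.2. Transformers as Lookup Tables

The finite/co-finite argument of Anonymous needs every $e_j$ to be positive, and finite scores alone do not ensure this. For example, give score $0$ to $\langle\mathrm{bos}\rangle$ and $a$, give score $-2^E$ to every other token, and give value $1$ only to $\langle\mathrm{bos}\rangle$. The head outputs $1$ exactly on the inputs in $b^*\subseteq\{a,b\}^*$, a language that is neither finite nor co-finite.

The proof of Theorem 5.1 gives a version of the lookup-table picture that survives underflow. On every stretch of stale positions, the next token is a fixed function of the current token alone. The range limits how many positions can fail to be stale.

### 7.3. Limitations and Extensions

Our constructions use subnormal numbers and weights that depend on the format, notably $\sigma$ and $2^E$. They allow any bracketing of the attention sums, but not arbitrary reordering of their terms. The time bound assumes that overflow produces $\infty$ rather than saturating. The classes above $\mathsf P$ use exponentially long contexts, so they describe limits on expressivity rather than practical algorithms.

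We have not characterized sampled decoding, aperiodic positional encodings, or sublogarithmic precision, although Theorem 5.1 applies at every precision.

## 8. Conclusion

We determined the expressivity of constant-depth decoders without positional encoding when decoding is unlimited and precision is at least logarithmic. In § 5, we showed that overflow bounds the length of a halting run independently of the width. In § 6, we matched this time bound, together with a space bound, by a four-layer softmax construction. Under exact or pairwise summation, the numerical range determines the available time, and the number of bits in an activation vector determines the available space.

## References

Anonymous. The expressivity of fixed-precision Transformers without positional encoding. Manuscript.

Brösamle, M. and Eckstein, S. The expressive power of low precision softmax Transformers with (summarized) chain-of-thought. *ICML*, 2026. arXiv:2605.18079.

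Kraus, O., et al. Barriers to universal reasoning with Transformers (and how to overcome them). Preprint, 2026.

Li, J. and Cotterell, R. Characterizing the expressivity of fixed-precision Transformer language models. *NeurIPS*, 2025.

Li, Q. and Wang, Y. Constant bit-size Transformers are Turing complete. arXiv:2506.12027, 2025.

Li, Z., Liu, H., Zhou, D., and Ma, T. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*, 2024.

Merrill, W. and Sabharwal, A. The parallelism tradeoff: Limitations of log-precision Transformers. *TACL*, 2023.

Merrill, W. and Sabharwal, A. The expressive power of Transformers with chain of thought. *ICLR*, 2024.

Nowak, F., Cotterell, R., and Boumasmoud, R. A compositional theory of causally masked Transformers. arXiv:2607.26988, 2026.

Pérez, J., Barceló, P., and Marinkovic, J. Attention is Turing-complete. *JMLR*, 2021.

Qiao, Y., Yu, L., Qiu, R., and Gao, X.-S. On the Turing completeness of Transformers and agents. arXiv:2609.20335, 2026.

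Yang, C., Srebro, N., McAllester, D., and Li, Z. PENCIL: Long thoughts with short memory. *ICML*, 2025.
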